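\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The Limiting Covariance of Linear Statistics]{A Short Proof of the Diaz--Mingo Theorem on the Limiting Covariance of Linear Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $(X_N)_N$ be a self-adjoint random matrix ensemble which has limiting first and second-order moments and satisfies a Poincar\'e-type inequality. Assuming that $\bP(\|X_N\|>M)=o(N^{-8})$ for some $M$, Diaz and Mingo proved that the covariance of the linear statistics of two polynomially bounded $C^1$ functions converges to a Fr\'echet integral of their derivatives. We give a short proof of their theorem. It obtains the integrator directly from the matrices and does not use Fr\'echet's representation theorem. It also needs only the rate $o(N^{-2})$, which cannot be relaxed to $O(N^{-2})$.
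\end{abstract}

\maketitle

\section{Introduction}

For many ensembles of $N\times N$ self-adjoint random matrices, the linear statistic $\Tr f(X_N)$ of a smooth function $f$ has fluctuations of order one, although it is a sum of $N$ terms \cite{Johansson,PS}. When $f$ and $g$ are polynomials, the limiting covariance
\[
\rho(f,g)=\lim_{N\to\infty}\Cov(\Tr f(X_N),\Tr g(X_N))
\]
can often be computed combinatorially, and it is the basic object of second-order free probability \cite{MS}.

Diaz and Mingo \cite[Theorem~6]{DM} described the analytic nature of $\rho$. They assume that the first and second-order moments converge, that the linear statistics satisfy a Poincar\'e-type inequality, and that $\bP(\|X_N\|>M)=o(N^{-8})$. They conclude that the limit above exists for all polynomially bounded $C^1$ functions, that it is a bounded bilinear functional on $C^1([-M,M])$, and that
\[
\rho(f,g)=\int_{-M}^M\int_{-M}^M f'(x)g'(y)\dd u(x,y)
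\]
for some $u$ of bounded Fr\'echet variation. Their proof truncates both test functions, estimates the three resulting error terms with H\"older's inequality, and compares the truncations with exponentially damped $C^1$ extensions. It then extends $\rho$ by density and identifies the limit one argument at a time. The function $u$ is supplied by Fr\'echet's representation theorem for bilinear functionals \cite{Frechet}.

In this paper we derive all three conclusions from one variance bound, which we prove for test functions that are merely Lipschitz on $[-M,M]$. Two observations make the argument short.

First, a polynomially bounded function is dominated by a polynomial $C+\epsilon x^k$, with $k$ fixed and $\epsilon$ as small as we please. The constant $C$ does not fluctuate, so the eigenvalues outside $[-M,M]$ are handled by the triangle inequality. This replaces the truncation lemmas of \cite{DM}, and it lowers the exponent $8$ to the optimal value $2$.

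Second, once Lipschitz functions are allowed, the integrator can be read off from the matrices. We may take for $u$ any pointwise cluster point of the kernels
\begin{equation}\label{eq:kernel}
u_N(x,y)=\Cov(\Tr\psi_x(X_N),\Tr\psi_y(X_N)),\qquad \psi_x(t)=\min(t,x).
\end{equation}
Indeed, a Riemann--Stieltjes sum for $u_N$ is exactly the covariance of the statistics of two piecewise linear functions. Approximating $f$ and $g$ by polynomials shows that the covariance converges, and approximating them by piecewise linear functions shows that the limit is the integral. The only results we quote for this are the theorems of Weierstrass and Tychonoff.

The passage from polynomials to $C^1$ functions by a variance bound is not new. Apart from \cite{DM}, the closest work is that of Anderson and Zeitouni \cite[\S11]{AZ}; see also \cite[\S4]{DP}. They separate a Lipschitz part of the test function from a tail, and bound the limiting variance by the derivative on a compact interval. We follow that scheme, with the difference that the negligibility of the tail, which is a hypothesis of their general criterion, has to be proved here. Finding an integrator by evaluating a functional on step functions is also classical, as in the proof of the Riesz representation theorem in \cite[Ch.~IV]{Banach}. There the functional must first be extended to step functions, whereas here the covariance is defined on their primitives from the outset.

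Section~\ref{sec:prelim} fixes the notation. The results are stated in Section~\ref{sec:results}, illustrated by two examples in Section~\ref{sec:examples}, and proved in Section~\ref{sec:proofs}. Section~\ref{sec:remarks} contains some closing remarks, and the appendix deduces the central limit theorem of \cite{DM}.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
Test functions are complex valued. For a fixed $M>0$, we write $f|_M$ for the restriction of $f$ to $[-M,M]$, $\|f\|_M$ for the supremum norm of $f|_M$, and $L(f)$ for the Lipschitz constant of $f|_M$. We let $\cL$ be the space of continuous, polynomially bounded functions on $\bR$ with $L(f)<\infty$, and we let $\cS$ be the space of polynomially bounded functions in $C^1(\bR)$.
\end{notation}

Note that $\cS\subset\cL$ and that $L(f)=\|f'\|_M$ for $f\in\cS$. Every function in $C^1([-M,M])$ extends to a function in $\cS$, for instance along its tangent lines at $\pm M$.

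For complex random variables we put $\|Y\|_2=(\bE|Y|^2)^{1/2}$, $\Var(Y)=\|Y-\bE Y\|_2^2$, and $\Cov(Y,W)=\bE(YW)-\bE(Y)\bE(W)$.

\subsection{Fr\'echet Variation and the Fr\'echet Integral}

Consider partitions $-M=s_0\le\dots\le s_m=M$ and $-M=t_0\le\dots\le t_n=M$, with meshes $|s|$ and $|t|$, and coefficients $a\in\bC^m$ and $b\in\bC^n$. For $u:[-M,M]^2\to\bR$, set
\begin{equation}\label{eq:sum}
\Sigma(u)=\sum_{i=1}^m\sum_{j=1}^n a_ib_j\,\Delta_{ij}u,
\end{equation}
where $\Delta_{ij}u=u(s_i,t_j)-u(s_i,t_{j-1})-u(s_{i-1},t_j)+u(s_{i-1},t_{j-1})$.

\begin{definition}
The \emph{Fr\'echet variation} of $u$ is the supremum of $|\Sigma(u)|$ over all partitions and all $a_i,b_j\in\{\pm1\}$. For continuous $f$ and $g$, the \emph{Fr\'echet integral}
\[
\int_{-M}^M\int_{-M}^M f(x)g(y)\dd u(x,y)
\]
is the limit of $\Sigma(u)$ as $|s|,|t|\to0$, where $a_i=f(\xi_i)$ and $b_j=g(\eta_j)$ for arbitrary $\xi_i\in[s_{i-1},s_i]$ and $\eta_j\in[t_{j-1},t_j]$.
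\end{definition}

We use nothing about these notions beyond their definitions. In particular, the existence of the integral is part of what we prove.

\section{The Limiting Covariance of Linear Statistics}\label{sec:results}

Throughout, $X_N$ is a self-adjoint $N\times N$ random matrix. Our assumptions are the following.
\begin{itemize}
\item[\textbf{A0.}] For all $m,n\ge1$, there are finite limits
\[
\alpha_n=\lim_{N\to\infty}\frac1N\bE\Tr X_N^n,\qquad
\alpha_{m,n}=\lim_{N\to\infty}\Cov(\Tr X_N^m,\Tr X_N^n).
\]
\item[\textbf{A1$'$.}] For some $M>0$, we have $N^2\,\bP(\|X_N\|>M)\to0$.
\item[\textbf{A2.}] For some $K>0$, we have $\Var(\Tr f(X_N))\le K\|f'\|_\infty^2$ for every $N$ and every $f\in C^1(\bR)$.
\end{itemize}
Assumptions A0 and A2 are those of \cite{DM}. Assumption A1 of \cite{DM} has $N^8$ in place of $N^2$, so it implies A1$'$ with the same $M$.

Let $\rho$ be the bilinear functional on $\bC[x]$ which vanishes when either argument is constant and satisfies $\rho(x^m,x^n)=\alpha_{m,n}$. The following theorem contains \cite[Theorem~6]{DM}.

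\begin{theorem}\label{thm:main}
Suppose that $(X_N)_N$ satisfies A0, A1$'$, and A2.
\begin{itemize}
\item[$(a)$] The functional $\rho$ has a bilinear extension to $C^1([-M,M])$ with
\[
|\rho(f,g)|\le K\|f'\|_M\|g'\|_M.
\]
\item[$(b)$] For all $f,g\in\cS$,
\[
\lim_{N\to\infty}\Cov(\Tr f(X_N),\Tr g(X_N))=\rho(f|_M,g|_M).
\]
\item[$(c)$] There is a function $u:[-M,M]^2\to\bR$, of Fr\'echet variation at most $K$, such that, for all $f,g\in C^1([-M,M])$,
\[
\rho(f,g)=\int_{-M}^M\int_{-M}^M f'(x)g'(y)\dd u(x,y).
\]
One may take for $u$ any cluster point of the sequence \eqref{eq:kernel} in the topology of pointwise convergence on $[-M,M]^2$.
\end{itemize}
\end{theorem}

For $f,g\in\cS$ we abbreviate $\rho(f|_M,g|_M)$ to $\rho(f,g)$.

The other limit theorems of \cite{DM} follow quickly, and we include them to show that they too hold under A1$'$. The next statement gathers Corollary~8 and Theorems~10 and~11 of \cite{DM}. It concerns the resolvents $r_z(x)=(z-x)^{-1}$ and the second-order Cauchy transform
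\[
G_2(z,w)=\sum_{m,n\ge1}\frac{\alpha_{m,n}}{z^{m+1}w^{n+1}}.
\]

\begin{theorem}\label{thm:cauchy}
Suppose that $(X_N)_N$ satisfies A0, A1$'$, and A2.
\begin{itemize}
\item[$(a)$] The series $G_2$ converges for $|z|,|w|>M$, and the formula $G_2(z,w)=\rho(r_z,r_w)$ continues it analytically to $(\bC\setminus[-M,M])^2$. For non-real $z$ and $w$,
\[
G_2(z,w)=\lim_{N\to\infty}\Cov\big(\Tr(z-X_N)^{-1},\Tr(w-X_N)^{-1}\big).
\]
\item[$(b)$] Let $\cC$ be a positively oriented simple closed contour around $[-M,M]$. If $f,g\in C^1([-M,M])$ extend analytically to an open set containing $\cC$ and its interior, then
\[
\rho(f,g)=\frac1{(2\pi i)^2}\int_\cC\int_\cC f(z)g(w)G_2(z,w)\dd z\dd w.
\]
\end{itemize}
\end{theorem}

An ensemble has a \emph{second-order limit distribution} if it satisfies A0 and all joint cumulants of order at least three of the traces $\Tr X_N^n$ tend to zero. For such ensembles we recover the central limit theorem \cite[Proposition~12]{DM}.

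\begin{proposition}\label{prop:clt}
Suppose that $(X_N)_N$ has a second-order limit distribution and satisfies A1$'$ and A2. For every real-valued $f\in\cS$, the random variable $\Tr f(X_N)-\bE\Tr f(X_N)$ converges in distribution to a centered Gaussian of variance $\rho(f,f)\ge0$.
\end{proposition}

\section{Examples}\label{sec:examples}

The assumptions hold for the GUE, for block Gaussian matrices, and for the other ensembles discussed in \cite[\S4]{DM}. We add two examples which explain the form of Theorem~\ref{thm:main}. Neither is used in the proofs.

\subsection{Example 1: The Rate in A1$'$ Is Optimal}

Let $X_N=\beta_N\gamma I_N$, where $\gamma$ is a standard real Gaussian and $\beta_N$ is an independent Bernoulli variable with $\bP(\beta_N=1)=N^{-2}$. Then
\[
\Tr f(X_N)=Nf(0)+N\beta_N\,(f(\gamma)-f(0)),
\]
and the following hold.
\begin{itemize}
\item[0)] A0 is satisfied, with $\alpha_n=0$ and $\alpha_{m,n}=\bE\gamma^{m+n}$.
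\item[1)] For every $M>0$, we have $\bP(\|X_N\|>M)\le N^{-2}$.
\item[2)] A2 is satisfied with $K=1$, because
\[
\Var(\Tr f(X_N))\le\bE|f(\gamma)-f(0)|^2\le\|f'\|_\infty^2.
\]
\end{itemize}
Part $(a)$ of Theorem~\ref{thm:main} would give $\alpha_{n,n}\le Kn^2M^{2n-2}$ for all $n$. Since $\alpha_{n,n}=(2n-1)!!\ge n!$, this is false for every choice of $K$ and $M$. Hence $o(N^{-2})$ cannot be replaced by $O(N^{-2})$.

\subsection{Example 2: The Kernels Need Not Converge}

Let $X_N=N^{-1}\gamma_NI_N$. For even $N$, let $\gamma_N=\pm1$ with probability $1/2$ each. For odd $N$, let $\gamma_N=\pm2$ with probability $1/8$ each, and $\gamma_N=0$ otherwise. Then A0 holds, the only non-zero moment being $\alpha_{1,1}=1$. Moreover A1$'$ holds with $M=2$, and A2 holds with $K=1$ as in Example~1. However, $u_N(0,0)=\Var(\min(\gamma_N,0))$ alternates between $1/4$ and $7/16$. This is why part $(c)$ is stated with cluster points.

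\section{Proofs of Theorems \ref{thm:main} and \ref{thm:cauchy}}\label{sec:proofs}

In this section we assume A0, A1$'$, and A2. For $f,g\in\cL$, put
\[
Z_N(f)=\Tr f(X_N)-\bE\Tr f(X_N),\qquad \rho_N(f,g)=\bE\big(Z_N(f)Z_N(g)\big).
\]
Since $|f|$ is dominated by a polynomial, A0 ensures that $\Tr f(X_N)$ is square integrable, at least for all large $N$.

\begin{lemma}\label{lem:variance}
\leavevmode
\begin{itemize}
\item[$(a)$] If $f$ is $\ell$-Lipschitz on $\bR$, then $\|Z_N(f)\|_2\le\sqrt K\,\ell$ for all $N$.
\item[$(b)$] If $f\in\cL$, then $\limsup_N\|Z_N(f)\|_2\le\sqrt K\,L(f)$.
\end{itemize}
\end{lemma}

\begin{proof}
The average $f_\delta(x)=\delta^{-1}\int_x^{x+\delta}f(t)\dd t$ belongs to $C^1(\bR)$ and satisfies $|f_\delta'|\le\ell$ and $|f-f_\delta|\le\ell\delta$. Applying A2 to $f_\delta$, we get $\|Z_N(f)\|_2\le\sqrt K\ell+N\ell\delta$. Letting $\delta\to0$ proves $(a)$.

For $(b)$, write $f=g+h$, where $g$ agrees with $f$ on $[-M,M]$ and is constant on $(-\infty,-M]$ and on $[M,\infty)$. Since $g$ is $L(f)$-Lipschitz on $\bR$, by $(a)$ it suffices to show that $\|Z_N(h)\|_2\to0$.

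Fix an even $k\ge2$ such that $h(x)/x^k\to0$ as $|x|\to\infty$. Given $\epsilon>0$, there is a constant $C$ such that $|h(x)|\le q(x):=C+\epsilon x^k$ on $\bR$. As $h$ vanishes on $[-M,M]$, the trace $\Tr h(X_N)$ vanishes outside the event $B_N=\{\|X_N\|>M\}$. Since $Z_N(q)=\epsilon Z_N(x^k)$, we obtain
\[
|\Tr h(X_N)|\le\mathbf 1_{B_N}\Tr q(X_N)\le\epsilon|Z_N(x^k)|+\mathbf 1_{B_N}\,\bE\Tr q(X_N),
\]
and therefore
\[
\|Z_N(h)\|_2\le\|\Tr h(X_N)\|_2\le\epsilon\|Z_N(x^k)\|_2+\bP(B_N)^{1/2}\,\bE\Tr q(X_N).
\]
By A0, the first term on the right tends to $\epsilon\sqrt{\alpha_{k,k}}$ and $\bE\Tr q(X_N)=O(N)$. By A1$'$, the second term then tends to zero. Since $\epsilon$ is arbitrary, $(b)$ follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $f,g,F,G\in\cL$. By Lemma~\ref{lem:variance}$(b)$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bound}
\limsup_{N\to\infty}|\rho_N(f,g)|\le KL(f)L(g).
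\end{equation}
Since $\rho_N(f,g)-\rho_N(F,G)=\rho_N(f-F,g)+\rho_N(F,g-G)$, this gives
\begin{multline}\label{eq:compare}
\limsup_{N\to\infty}|\rho_N(f,g)-\rho_N(F,G)|\\
\le K\big(L(f-F)L(g)+L(F)L(g-G)\big).
\end{multline}
We now fix $f,g\in\cS$ and make two choices of $F$ and $G$.

\smallskip
\emph{Polynomials.} By Weierstrass' theorem, applied to $f'$ and $g'$, there are polynomials $F$ and $G$ for which $L(f-F)$ and $L(g-G)$, and hence the right side of \eqref{eq:compare}, are arbitrarily small. By A0, $\rho_N(F,G)$ converges to $\rho(F,G)$. Thus $(\rho_N(f,g))_N$ is a Cauchy sequence. Its limit is bilinear in $(f,g)$, agrees with $\rho$ on polynomials, and has modulus at most $K\|f'\|_M\|g'\|_M$ by \eqref{eq:bound}. In particular, it vanishes when $f|_M=0$ or $g|_M=0$, so it depends only on $f|_M$ and $g|_M$. Taking this limit as the definition of $\rho(f|_M,g|_M)$ proves $(a)$ and $(b)$.

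\smallskip
\emph{Piecewise linear functions.} Each $\psi_x$ is real and $1$-Lipschitz, so $u_N(x,y)=\rho_N(\psi_x,\psi_y)$ lies in $[-K,K]$ by Lemma~\ref{lem:variance}$(a)$. By Tychonoff's theorem, the functions $[-M,M]^2\to[-K,K]$ form a compact space under pointwise convergence. Hence $(u_N)_N$ has a cluster point. Let $u$ be any such point.

Given partitions and coefficients as in \eqref{eq:sum}, put
\[
F=\sum_{i=1}^m a_i(\psi_{s_i}-\psi_{s_{i-1}}),\qquad
G=\sum_{j=1}^n b_j(\psi_{t_j}-\psi_{t_{j-1}}).
\]
These functions belong to $\cL$. The slope of $F$ on $(s_{i-1},s_i)$ is $a_i$, and that of $G$ on $(t_{j-1},t_j)$ is $b_j$. By bilinearity, $\Sigma(u_N)=\rho_N(F,G)$. As $\Sigma$ is a finite linear combination of point evaluations, it is continuous for pointwise convergence. Therefore
\begin{equation}\label{eq:cluster}
\Sigma(u)\text{ is a cluster point of the sequence }(\rho_N(F,G))_N.
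\end{equation}

If $a_i,b_j\in\{\pm1\}$, then $L(F)=L(G)=1$, so \eqref{eq:bound} and \eqref{eq:cluster} give $|\Sigma(u)|\le K$. Thus $u$ has Fr\'echet variation at most $K$.

If $a_i=f'(\xi_i)$ and $b_j=g'(\eta_j)$, with $\xi_i\in[s_{i-1},s_i]$ and $\eta_j\in[t_{j-1},t_j]$, then
\[
L(F)\le\|f'\|_M,\qquad L(f-F)\le\omega_{f'}(|s|),\qquad L(g-G)\le\omega_{g'}(|t|),
\]
where $\omega$ denotes the modulus of continuity on $[-M,M]$. So $(b)$, \eqref{eq:compare}, and \eqref{eq:cluster} give
\[
|\rho(f,g)-\Sigma(u)|\le K\big(\omega_{f'}(|s|)\,\|g'\|_M+\|f'\|_M\,\omega_{g'}(|t|)\big).
\]
The right side tends to zero as $|s|,|t|\to0$. Hence the Fr\'echet integral in $(c)$ exists and equals $\rho(f,g)$.
\end{proof}

Theorem~\ref{thm:cauchy} requires no further estimate on the matrices. As in the treatment of abstract second-order spaces in \cite[\S5]{DM}, the continuity of $\rho$ is enough.

\begin{proof}[\bf Proof of Theorem~\ref{thm:cauchy}]
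With the norm $\|f\|_M+\|f'\|_M$, the space $C^1([-M,M])$ is a unital Banach algebra, on which $\rho$ is bounded by Theorem~\ref{thm:main}$(a)$. The element $x$ has spectrum $[-M,M]$ and resolvent $r_z$. Hence $z\mapsto r_z$ is analytic off $[-M,M]$, and $\rho(r_z,r_w)$ is analytic on $(\bC\setminus[-M,M])^2$.

The norm of $x^m$ is $M^m+mM^{m-1}$, so the series $r_z=\sum_{m\ge0}x^mz^{-m-1}$ converges absolutely in this algebra for $|z|>M$. Applying $\rho$ term by term gives $\rho(r_z,r_w)=G_2(z,w)$ for $|z|,|w|>M$. For non-real $z$ and $w$ we have $r_z,r_w\in\cS$, and Theorem~\ref{thm:main}$(b)$ completes the proof of $(a)$.

For $(b)$, the integral $\frac1{2\pi i}\int_\cC f(z)r_z\dd z$ converges in $C^1([-M,M])$. It equals $f$, by Cauchy's formula at each point of $[-M,M]$. The same holds for $g$, and the bounded bilinear functional $\rho$ may be taken inside both integrals.
\end{proof}

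\section{Summary and Concluding Remarks}\label{sec:remarks}

Under A0, A1$'$, and A2, the convergence of the covariance and its integral representation are two applications of inequality \eqref{eq:compare}. The integrator $u$ also acquires a probabilistic meaning. Since
\[
\Tr\psi_x(X_N)=Nx-\int_{-\infty}^x\#\{\text{eigenvalues of }X_N\text{ in }(-\infty,t]\}\dd t,
\]
it is a cluster point of the covariance kernels of the integrated eigenvalue counting functions. In particular, it is symmetric and positive semidefinite.

The size of the matrices mattered only through the estimate $\bE\Tr q(X_N)=O(N)$. The results therefore hold equally for matrices of size $dN$ with $d$ fixed, such as block Gaussian matrices.

\appendix
\section{Proof of Proposition~\ref{prop:clt}}

We use the standard approximation argument; compare \cite[Proposition~11.6]{AZ} and \cite[Proposition~3.2.9]{PS}.

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
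Let $p$ be a real polynomial. By multilinearity, the cumulants of $Z_N(p)$ converge to those of the centered Gaussian law of variance $\rho(p,p)$. By the method of moments, $Z_N(p)$ converges in distribution to this law. For $\theta\in\bR$ we also have
\[
\big|\bE e^{i\theta Z_N(f)}-\bE e^{i\theta Z_N(p)}\big|\le|\theta|\,\|Z_N(f-p)\|_2.
\]
Lemma~\ref{lem:variance}$(b)$ therefore gives
\[
\limsup_{N\to\infty}\big|\bE e^{i\theta Z_N(f)}-e^{-\theta^2\rho(p,p)/2}\big|\le|\theta|\sqrt K\,\|f'-p'\|_M.
\]
Now let $p$ run through real polynomials with $\|f'-p'\|_M\to0$. Then $\rho(p,p)\to\rho(f,f)$ by Theorem~\ref{thm:main}$(a)$, and so $\bE e^{i\theta Z_N(f)}\to e^{-\theta^2\rho(f,f)/2}$. L\'evy's continuity theorem finishes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AZ}
G.~W. Anderson and O.~Zeitouni, \emph{A CLT for a band matrix model}, Probab. Theory Related Fields \textbf{134} (2006), 283--338.

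\bibitem{Banach}
S.~Banach, \emph{Th\'eorie des op\'erations lin\'eaires}, Monografie Matematyczne 1, Warsaw, 1932.

\bibitem{DM}
M.~Diaz and J.~A. Mingo, \emph{On the analytic structure of second-order non-commutative probability spaces and functions of bounded Fr\'echet variation}, arXiv:2201.04112 (2022).

\bibitem{DP}
I.~Dumitriu and E.~Paquette, \emph{Global fluctuations for linear statistics of $\beta$-Jacobi ensembles}, arXiv:1203.6103 (2012).

\bibitem{Frechet}
M.~Fr\'echet, \emph{Sur les fonctionnelles bilin\'eaires}, Trans. Amer. Math. Soc. \textbf{16} (1915), 215--234.

\bibitem{Johansson}
K.~Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. \textbf{91} (1998), 151--204.

\bibitem{MS}
J.~A. Mingo and R.~Speicher, \emph{Second order freeness and fluctuations of random matrices: I. Gaussian and Wishart matrices and cyclic Fock spaces}, J. Funct. Anal. \textbf{235} (2006), 226--270.

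\bibitem{PS}
L.~Pastur and M.~Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices}, Mathematical Surveys and Monographs 171, Amer. Math. Soc., Providence, RI, 2011.

\end{thebibliography}

\end{document}
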